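# Toll Learning for Markov Decision Process Congestion Games: Policy-Cover Bounds for Separable Analytic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator wants to enforce affine constraints on a Markov decision process (MDP) congestion game with known dynamics and unknown costs. In each round it tolls the state-action pairs and observes an approximate equilibrium. We bound the number of rounds above and below by the *policy cover number* $J$, the least number of deterministic policies that together use every reachable state-action pair at every time. Suppose that each state has at least three actions, that the costs are separable, analytic and strongly increasing, and that the equilibrium error is quasi-polynomially small. Then $O((T+1)JL^3)$ rounds suffice. Here $T$ is the horizon, and $L$ is logarithmic in the size of the game and in the inverses of the accuracy, the least slope and the least positive load of a deterministic policy. Conversely, on every such MDP with rational data, high accuracy requires $J-1$ rounds for some capacity constraints and affine costs of small slope. If all initial and transition probabilities are positive, $J$ is just the number of actions. In an example with $S$ states, an inverse-polynomial amount of transition noise lowers the number of rounds from $\Omega(S)$ to $O(\log^4S)$. This saving is impossible for costs that are only Lipschitz.

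## 1 Introduction

MDP congestion games describe large populations, such as ride-share drivers, whose members make sequential decisions under uncertainty and raise each other's costs [6]. Li, Yu, Miguel, Calderone, Ratliff and Açıkmeşe [9] showed that an operator can enforce constraints on such a population without a cost model. The operator posts tolls, waits for an approximate equilibrium, and adjusts the tolls. Every adjustment requires the population to settle again, so rounds are the scarce resource. Their Manhattan study uses 2000 of them.

Existing methods treat the equilibrium as the gradient of an unknown concave function. Gradient methods then need a number of rounds polynomial in the inverse accuracy or in the conditioning of the costs. Cutting-plane methods avoid both dependences, but their bounds are at least linear in the number of constraints. With one capacity per state and time, that number is very large. Neither approach uses the MDP.

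This leaves open how many rounds a given MDP requires, and whether stochastic dynamics make tolling harder or easier than it is in routing games.

**Contributions.** We treat separable, strongly increasing costs and MDPs with at least three actions. The operator knows the dynamics and may toll any state-action pair while learning.

1. For analytic costs and sufficiently accurate equilibria, the minimum toll can be approximated in $(T+1)J$ rounds times a cubed logarithm (Theorem 1). The same rounds serve all constraint sets.
2. On every such MDP with rational data, $J-1$ rounds are necessary for some capacities and affine costs, when the slopes and the error tolerance are small (Theorem 2). In that regime, $J$ is the complexity of each individual MDP, up to a factor polynomial in the horizon and in logarithms.
3. Transition noise can reduce the number of rounds exponentially for analytic costs. In the same example it does not do so for Lipschitz costs (Section 6).

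To our knowledge, this is the first bound for these games that can be polylogarithmic in the numbers of states and constraints, the inverse accuracy, and the conditioning all at once.

Section 2 discusses earlier work. Sections 3 and 4 define the game and the learning problem. Section 5 gives the algorithm and both bounds, and Section 6 applies them to a network with random deviations. Proofs are in the appendix.

## 2 Literature Overview

Trial-and-error tolling with unknown costs is studied for road networks in [16] and for MDP congestion games in [9]. The guarantee in [9] needs order $1/(\alpha\delta)$ rounds for dual accuracy $\delta$, where $\alpha$ is the strong convexity constant.

Bhaskar, Ligett, Schulman and Swamy [4] introduced the query model used here. They enforce a target flow in polynomially many rounds for polynomial latencies. They also prove a lower bound linear in the number of links, already for parallel links with affine latencies. Theorem 2 gives a bound of this kind for each MDP separately. Gradient and ellipsoid methods for general revealed-preference problems appear in [14]. Cutting-plane methods [15] are nearly linear in the dimension and have been applied to market prices [11]. Equilibrium flows do not always identify the costs. For example, they need not determine latency-minimizing tolls [3].

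The closest logarithmic bounds come from inverse reinforcement learning. Amin and Singh [2] and Amin, Jiang and Singh [1] identify one agent's rewards by bisecting in all states simultaneously. Their learner designs the dynamics so that the states do not interact. For a fixed environment, the bound in [1] is quadratic in the dimension. In our problem the dynamics are fixed, and simultaneous experiments interfere through congestion.

Policy covers are a standard tool for exploration [7]. Our proofs also borrow reward shaping [10], the regret bound for online gradient descent [17], and the isolation argument of [8].

## 3 MDP Congestion Game

**Notation.** We write $[K]=\{0,\dots,K-1\}$. Unmarked norms are Euclidean, and $\mathbf 1_i$ is the $i$th coordinate vector.

A population of mass one acts at times $t\in[T+1]$, in states $s\in[S]$, with actions $a\in[A]$. Throughout, $A\ge3$. The initial distribution is $p$, and $P_{tss'a}$ is the probability of moving from $s'$ to $s$ under action $a$ at time $t$. The feasible population distributions form the polytope

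$$\mathcal Y=\Big\{y\ge0:\ \sum_a y_{0sa}=p_s,\quad \sum_a y_{t+1,sa}=\sum_{s',a}P_{tss'a}y_{ts'a}\Big\}.$$

Let $E$ be the set of triples $e=(t,s,a)$ with $y_e>0$ for some $y\in\mathcal Y$. We discard the other coordinates and put $n=|E|$.

A deterministic Markov policy $\pi$ generates a distribution $y^\pi$, and $\mathcal Y$ is the convex hull of these distributions [12]. We say that $\pi$ *uses* $e$ if $y^\pi_e>0$. Let $\rho$ be the least positive entry of any $y^\pi$.

**Definition 1 (Policy cover number).** $J$ is the least number of deterministic policies that together use every triple in $E$. $J_t$ is the least number that together use every triple of $E$ at time $t$.

Thus $A\le J_t\le J\le n$ and $\sum_tJ_t\le n$.

**Assumption 1.** The cost of triple $e$ is a smooth function $\ell_e(y_e)$ of its own load. For known $\alpha,\sigma\in(0,1]$, all $x\in[0,1]$ and all $k\ge0$,

$$\ell_e'(x)\ge\alpha,\qquad |\ell_e^{(k)}(x)|\le k!\,\sigma^{-k}.$$

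The second condition is a quantitative form of analyticity. After a common rescaling, it holds for polynomials, exponentials, and queueing delays $1/(c-x)$ with $c>1+\sigma$.

The potential of the game is $F(y)=\sum_e\int_0^{y_e}\ell_e(x)\,dx$. Under a toll vector $u$, the *MDP Wardrop equilibrium* $y(u)$ is the unique minimizer of $F(y)+u^\top y$ over $\mathcal Y$ [6]. Equivalently, it minimizes the linear function $y\mapsto(\ell(y(u))+u)^\top y$. Every action with positive load therefore has the least expected cost-to-go in its state.

## 4 Tolling with unknown costs

The operator wants $Hy\le b$, and some $y\in\mathcal Y$ satisfies these constraints. Let $y^\star$ minimize $F$ among such points. For $\tau\ge0$, define

$$d(\tau)=\min_{y\in\mathcal Y}\ F(y)+\tau^\top(Hy-b).$$

Following [9], we call a maximizer $\tau^\star$ of $d$ a *minimum toll*. We use neither uniqueness nor componentwise minimality. Since the constraints are polyhedral, a maximizer exists and $d(\tau^\star)=F(y^\star)$.

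**Definition 2 (Accurate toll).** A toll $\tau\ge0$ is *$\delta$-accurate* if $d(\tau^\star)-d(\tau)\le\delta$.

Strong convexity gives

$$d(\tau)+\tfrac\alpha2\|y(H^\top\tau)-y^\star\|^2\le F(y^\star)+\tau^\top(Hy^\star-b)\le d(\tau^\star).$$

Hence a $\delta$-accurate toll satisfies

$$\|y(H^\top\tau)-y^\star\|^2\le2\delta/\alpha. \tag{1}$$

This bounds the constraint violation of its own equilibrium, with no averaging over rounds.

**Definition 3 (Round).** In a round, the operator posts any $u\in\mathbb R_+^E$. It observes some $\hat y\in\mathcal Y$ for which $F(\hat y)+u^\top\hat y$ is within $\epsilon$ of the minimum. This response may be adversarial, and no cost is observed.

The algorithm of [9] posts only tolls of the form $H^\top\tau$. Like [4], we allow other tolls during learning. The two models coincide when every triple has its own capacity, so that $H=I$.

**Problem 1.** Given $P$ and $p$, find a $\delta$-accurate toll in as few rounds as possible.

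## 5 Policy cover algorithm

The algorithm learns the costs backward in time. Large tolls hold the players on a policy $\pi$ until time $t$. All states that $\pi$ reaches at time $t$ are then tested together.

The main obstacle is that these tests interfere. A change at one state alters later congestion, which can overwhelm the toll differences at another state. With small slopes, the players then abandon actions, and the operator learns only inequalities. Two observations resolve this. First, monotonicity gives the interference a favorable sign after averaging over states. Second, by slightly moving the loads it aims for, the operator can halve its average estimation error however steep or flat the costs are.

**Algorithm 1 (Toll synthesis from policy covers).**

For $t=T,\dots,0$, and for each of $J_t$ policies $\pi$ covering time $t$, run the following *stage*.

1. **Restrict.** Hold the players on $\pi$ before time $t$. At each state reached at time $t$, open three actions, including action $0$ and the action of $\pi$ (Lemma 1).
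2. **Balance.** Find tolls under which all three actions are used at all these states (Lemma 2).
3. **Probe.** Estimate the cost slopes from two random toll perturbations (Lemma 3).
4. **Measure.** Obtain accurate cost increments on a short interval of loads (Lemma 4).
5. **Fit.** Extend the measured costs to $[0,1]$ (Lemma 5).

Let $\hat F$ be the potential of the fitted costs. Given $(H,b)$, return a maximizer $\hat\tau$ of the dual function formed with $\hat F$.

**Theorem 1.** Let $A\ge3$, let Assumption 1 hold, and let $\delta\in(0,1]$. Put

$$L=\log\frac{n}{\alpha\rho\delta}.$$

There is a constant $c$, depending only on $\sigma$, with the following property. If $\epsilon\le e^{-cL^2}$, then Algorithm 1 uses at most

$$cL^3\sum_{t=0}^TJ_t\ \le\ c\,(T+1)JL^3$$

rounds. With probability at least $1-\delta$, its output is $\delta$-accurate for all feasible $(H,b)$ simultaneously.

If the costs are known to be polynomials of degree at most $r$, then $\epsilon\le e^{-cL}$ suffices, with $c$ depending on $\sigma$ and $r$.

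The proof is in Appendices A.1–A.3.

**Corollary 1.** Under the hypotheses of Theorem 1, suppose that every entry of $p$ and $P$ is at least $p_{\min}>0$. Then

$$O\Big(A(T+1)\log^3\frac{SA(T+1)}{\alpha\delta p_{\min}}\Big)$$

rounds suffice.

Indeed, every policy then puts mass at least $p_{\min}$ in every state. Hence $\rho\ge p_{\min}$, and the $A$ constant policies form a cover.

**Remark 1.** Only rounds are counted. Choosing covers, fitting costs and maximizing the dual are offline computations. Any covers can be used, with their sizes replacing $J_t$. The exploratory rounds need not satisfy the constraints.

The dependence on $J$ cannot be avoided.

**Theorem 2.** Fix any MDP with $A\ge3$ whose entries of $p$ and $P$ are multiples of $1/Z$, for a positive integer $Z$. Put $G=Z^{T+1}$, and let

$$0<\alpha\le\frac1{4n^3G^2},\qquad 0<\delta\le\frac{\alpha}{9n^2G^2}.$$

There are strictly feasible capacities $y\le b$ with the following property. For every randomized algorithm using at most $J-2$ rounds, there are costs $\ell_e(x)=c_e+\alpha x$, with $c_e\in[0,\frac12]$, on which it returns a $\delta$-accurate toll with probability at most $1/3$. This holds even for $\epsilon=0$.

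The proof is in Appendix A.4. These costs satisfy Assumption 1, and $\rho\ge1/G$, so the two theorems combine.

**Corollary 2.** In the setting of Theorem 2, take the largest permitted $\alpha$ and $\delta$, and take $\epsilon$ as in Theorem 1. Let $N^\star$ be the least number of rounds that solves Problem 1 with probability $2/3$, for all feasible constraints and all costs satisfying Assumption 1. For fixed $\sigma$,

$$J-1\ \le\ N^\star\ \le\ J\cdot O\Big((T+1)\big((T+1)\log Z+\log n\big)^3\Big).$$

## 6 Round Reduction in Networks with Deviations

The ride-share model of [9] lets drivers deviate from their intended move with a small probability. We show that such deviations can change the complexity of tolling exponentially.

Let $A=3$ and $S=3^T$. Players start in state $0$, and action $a$ leads from $s$ to $(3s+a)\bmod S$. Initially and after each move, a player is relocated to a uniformly random state with probability $\gamma$.

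**Without deviations.** If $\gamma=0$, the reachable triples form a ternary tree. Each deterministic policy uses one of the $3S$ terminal triples, so $J=3S$. By Theorem 2 with $Z=1$, affine costs require $3S-1$ rounds for some $\alpha$ and $\delta$ that are inverse-polynomial in $S$.

**With deviations.** If $\gamma=1/(12S(T+1))$, then $J=3$ and $\rho\ge\gamma/S$. By Corollary 1, $O(\log^4S)$ rounds suffice under Assumption 1, for any inverse-polynomial $\alpha$ and $\delta$. For affine costs, an inverse-polynomial $\epsilon$ is enough.

The saving depends on inferring costs at large loads from costs at small loads. Lipschitz continuity does not permit this.

**Proposition 1.** In this network, take

$$\gamma=\frac1{12S(T+1)},\qquad \alpha=\frac1{648(T+1)S^4},\qquad \delta=\frac{\alpha}{18S^2}.$$

Cap each terminal load at $2/(3S)$. Suppose an algorithm finds a $\delta$-accurate toll with probability $2/3$ for all separable $2$-Lipschitz costs of slope at least $\alpha$. Then it needs at least $S/2-1$ rounds, even for $\epsilon=0$.

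The proof is in Appendix A.5.

## 7 Conclusion

For separable, strongly increasing analytic costs and at least three actions, the policy cover number controls how many accurate equilibria an operator must observe in the worst case. Noise in the dynamics can make this number independent of the number of states. The upper and lower bounds still differ by a factor $(T+1)L^3$. It also remains open whether a similar bound holds when states with one or two actions have unknown congestion costs, or when all exploratory tolls must have the form $H^\top\tau$.

## A Appendix

### A.1 Properties of the tolled game

**Scales.** Put $\omega=e^{-\Gamma L}$, where $\Gamma$ is a large constant chosen last. Write $X\lesssim Y$ if $X\le(\Gamma e^L)^{c'}Y$ for a constant $c'$ that depends only on $\sigma$, and on the degree in the polynomial case. Write $O_*(Y)$ for a term of norm $\lesssim Y$.

Thus $n$, $T$, $1/\alpha$, $1/\rho$, $1/\delta$ and $\log(1/\omega)$ are all $\lesssim1$. Since $L>1$, for $\Gamma\ge c'$ we have

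$$(\Gamma e^L)^{c'}\omega\le\Gamma^{c'}e^{c'-\Gamma},$$

which tends to zero as $\Gamma$ grows. A quantity $\lesssim\omega$ can therefore be made smaller than any given positive quantity whose inverse is $\lesssim1$. We use finitely many such comparisons, so one $\Gamma$ serves for all of them.

Let $r=\lceil C\log(1/\omega)\rceil$, with $C=C(\sigma)$ from Lemma 5. In the polynomial case, let $r$ be the degree bound instead. Put $\nu=\omega^{2r+3}$. The hypotheses of Theorem 1, with $c$ large, give $\epsilon\le\alpha\nu^2/2$. By strong convexity, every response is then within $\nu$ of the exact equilibrium.

**Normalization.** Let $V_{ts}$ be the cost-to-go of always playing action $0$ when all loads are zero, with $V_{T+1}=0$. Add the constant $\sum_{s'}P_{ts'sa}V_{t+1,s'}-V_{ts}$ to $\ell_{tsa}$, as in [10]. This changes $F$ on $\mathcal Y$ by the constant $-p^\top V_0$, so it affects neither the responses nor Problem 1. We may therefore assume

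$$\ell_e=c_e+g_e,\qquad c_{ts0}=0,\qquad |\ell_e|\le2T+2\le2n,\qquad g_e\in\mathcal G.$$

Here $\mathcal G$ consists of the functions on $[0,1]$ with $g(0)=0$, $g'\ge\alpha$ and $|g^{(k)}|\le k!\sigma^{-k}$ for $k\ge1$. In the polynomial case we also require degree at most $r$.

We call $e$ *learned* if we hold an estimate $\hat\ell_e=\hat c_e+\hat g_e$ with

$$\hat g_e\in\mathcal G,\qquad \max_{[0,1]}|\hat g_e'-g_e'|\le\omega^2,\qquad |\hat c_e-c_e|\le\omega, \tag{A.1}$$

and with $\hat c_e=0$ when the action of $e$ is $0$.

**Lemma 1 (Restriction).** Let $U$ be the support of a known point $\bar y\in\mathcal Y$. Let $\mathcal Y_U$ be the set of points of $\mathcal Y$ supported in $U$. For any $u\in\mathbb R^E$, one round yields the minimizer of $F(y)+u^\top y$ over $\mathcal Y_U$ to within $\nu$.

*Proof.* Let $B=2n+\|u\|_\infty$. Add a toll $\Lambda>2(T+1)B$ on every triple outside $U$.

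From any state with positive mass under $\bar y$, a player can remain in $U$ until the end and pay at most $(T+1)B$. An action outside $U$ has cost-to-go at least $\Lambda-(T+1)B$, which is larger. Triples in $U$ lead only to states with positive mass under $\bar y$. By induction on time, the equilibrium is supported in $U$, so it is the stated minimizer.

Finally, adding one constant to all tolls makes them nonnegative and changes no response. ∎

### A.2 Analysis of one stage

Fix a stage $(t,\pi)$, and assume that all triples after time $t$ are learned. In this subsection, $s$ ranges over the states that $\pi$ reaches at time $t$. Their masses satisfy $m_s\ge\rho$ and $\sum_sm_s=1$.

Number the three open actions at $s$ by $i=1,2,3$, with $i=1$ denoting action $0$. Write $\ell_{si}=c_{si}+g_{si}$ for their costs, and put $f_{si}(x)=\ell_{si}(m_sx)$. Let $\Delta\subset\mathbb R^3$ be the probability simplex, and let $\Pi$ be the orthogonal projection onto the plane $\Delta_0=\{v:\sum_iv_i=0\}$. We apply $f$ coordinatewise and $\Pi$ state by state.

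Let $y^-$ agree with $y^\pi$ before time $t$ and vanish from time $t$ on. For $j\in\{0,1\}$, let $\phi^j_{si}$ be the flow of a unit mass that starts at $(t,s)$, takes the $i$th open action, and then always takes action $j$.

For a collection of splits $x=(x_s)$ with $x_s\in\Delta$, define

$$y[x]=y^-+\sum_{s,i}m_sx_{si}\phi^0_{si},\qquad q_{si}(x)=\sum_{e\text{ after }t}(\phi^0_{si})_e\,\ell_e(y_e[x]).$$

The points $y[x]$ form a set $\mathcal Y_U$ as in Lemma 1. The derivative of $F(y[x])$ in $x_{si}$ is $m_s(f_{si}(x_{si})+q_{si}(x))$. The map $q$ carries the interference between states, and it is monotone:

$$\sum_sm_s\big(q_s(x)-q_s(z)\big)^\top(x_s-z_s)=\sum_{e\text{ after }t}\big(\ell_e(y_e[x])-\ell_e(y_e[z])\big)\big(y_e[x]-y_e[z]\big)\ge0. \tag{A.2}$$

Define $\hat q$ in the same way from the learned costs. It also satisfies (A.2). Only action $0$ occurs in its definition, so $|\hat q_{si}-q_{si}|\le T\omega^2$. The maps $f$, $q$, $\hat q$ and their first two derivatives are $O_*(1)$.

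An *experiment* $(z,v)$ applies Lemma 1 on this set, with toll $-v-\hat q(z)$ on the open actions and zero toll elsewhere. Let $x$ be the exact equilibrium split. Divide the observed loads by $m_s$ and project onto $\Delta$ to obtain $\hat x$. Put

$$\lambda=v+\hat q(z)-q(x),\qquad \hat\lambda=v+\hat q(z)-\hat q(\hat x).$$

The operator knows $\hat x$ and $\hat\lambda$, and

$$\|\hat x-x\|+\|\hat\lambda-\lambda\|\lesssim\omega^2. \tag{A.3}$$

The optimality conditions give scalars $\mu_s$ such that

$$f_{si}(x_{si})\ge\lambda_{si}+\mu_s,\quad\text{with equality if }x_{si}>0. \tag{A.4}$$

Monotonicity of $\hat q$ gives

$$\sum_sm_s(\hat\lambda_s-v_s)^\top(\hat x_s-z_s)\le0. \tag{A.5}$$

**Lemma 2 (Balancing).** With $O(L^3)$ experiments, the operator finds splits $z$ and vectors $\hat\theta_s\in\Delta_0$ such that, for all $s$ and $i$,

$$z_{si}\ge\tfrac16,\qquad \|\hat\theta_s-\Pi f_s(z_s)\|\lesssim\omega^2.$$

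*Proof.* Put

$$M=\lceil\log_2(4n/\omega^2)\rceil,\qquad h=\frac1{12M},\qquad N=\lceil288/h^2\rceil.$$

We run $M$ phases of $N$ experiments each, which is $O(L^3)$ in total.

Each state holds a target $z_s$, an estimate $\hat\theta_s\in\Delta_0$ and a known radius $R_s>0$. With $\theta_s=\Pi f_s(z_s)$, we maintain

$$\|\hat\theta_s-\theta_s\|\le R_s,\qquad\sum_sm_sR_s\le4n.$$

Initially $z_s=(\frac13,\frac13,\frac13)$, $\hat\theta_s=0$ and $R_s=4n$. Each phase will move each target coordinate by at most $2h$. Hence $z_{si}\ge\frac16$ throughout.

*Step 1: gradient steps.* Run the experiments $(z,v^k)$ for $k=1,\dots,N$, where

$$v^1_s=\hat\theta_s,\qquad w^k_s=\hat x^k_s-z_s,\qquad v^{k+1}_s=v^k_s-\frac{R_s}{\sqrt{2N}}\,w^k_s.$$

Fix a state and drop its index. Let $\vartheta\in\Delta_0$ be within $R$ of $\hat\theta$. Expanding $\|v^{k+1}-\vartheta\|^2$, summing over $k$, and using $\|w^k\|^2\le2$ gives the regret bound [17]

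$$\sum_{k=1}^N(v^k-\vartheta)^\top w^k\le R\sqrt{2N}. \tag{A.6}$$

*Step 2: selecting an experiment.* Define $\mathcal E^k=(\lambda^k-\theta)^\top(x^k-z)$. Since $x^k-z\in\Delta_0$, we may replace $\lambda^k_i-\theta_i$ by $\lambda^k_i+\mu^k-f_i(z_i)$. By (A.4) and monotonicity of $f_i$, each resulting product is nonnegative. Thus

$$\mathcal E^k=\sum_i|\lambda^k_i+\mu^k-f_i(z_i)|\,|x^k_i-z_i|. \tag{A.7}$$

The invariants give $\|v^k\|,\|\lambda^k\|\lesssim1$. By (A.3), there is a known $\kappa\lesssim\omega^2$, the same in all phases and states, such that the known affine functions

$$\psi_k(\vartheta)=(\hat\lambda^k-\vartheta)^\top w^k+\kappa$$

satisfy $\psi_k(\theta)\ge\mathcal E^k\ge0$. By (A.6), their average on the disc of radius $R$ about $\hat\theta$ is at most the known number

$$B=\frac1N\sum_k(\hat\lambda^k-v^k)^\top w^k+R\sqrt{2/N}+\kappa.$$

Let $\mathcal K$ be the part of that disc on which every $\psi_k$ is nonnegative. It is compact and convex, and it contains $\theta$. Choose the $k$ that minimizes $\psi_k$ at the centroid of $\mathcal K$.

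A nonnegative affine function on a compact convex set of dimension at most two is everywhere at most three times its value at the centroid. This is Minkowski's centroid inequality [5]. Therefore

$$\mathcal E^k\le\psi_k(\theta)\le3B.$$

Different states may choose different $k$. We now drop this index too.

*Step 3: moving the target.* Order the coordinates as $i,l,j$ so that $|w_i|\le|w_l|\le|w_j|$. They sum to zero, so $|w_j|=|w_i|+|w_l|$ and $w_iw_j\le0$. Define

$$z'=\begin{cases}\hat x,&|w_j|\le2h,\\ z+w_i(\mathbf 1_i-\mathbf 1_j),&|w_j|>2h\text{ and }|w_i|\le h,\\ z,&\text{otherwise.}\end{cases}$$

Then $z'\in\Delta$ and $\|z'-z\|_\infty\le2h$. Every coordinate $a$ is of one of two kinds.

- *Either $z'_a=\hat x_a$.* Since $z'_a\ge\frac16$, we have $x_a>0$. By (A.3) and (A.4), $f_a(z'_a)=\lambda_a+\mu+O_*(\omega^2)$.
- *Or $|w_a|>h$, and $z'_a$ lies between $z_a$ and $\hat x_a$.* Then $|x_a-z_a|\ge h/2$. Also, $z'_a$ is within $O_*(\omega^2)$ of a point between $z_a$ and $x_a$. At that point, $f_a$ lies between $f_a(z_a)$ and $\lambda_a+\mu$. Hence $|f_a(z'_a)-\lambda_a-\mu|$ is at most $2/h$ times the $a$th term of (A.7), plus $O_*(\omega^2)$.

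Sum these bounds over $a$ and apply $\Pi$. Take $\kappa$ large enough at the outset to dominate the resulting $O_*(\omega^2)$ error, which does not depend on $\kappa$. The updates

$$\hat\theta'=\Pi\hat\lambda,\qquad R'=6B/h+\kappa$$

then satisfy $\|\hat\theta'-\Pi f(z')\|\le R'$.

*Step 4: summing over states.* By (A.5), the first terms of the numbers $B_s$ have a nonpositive weighted sum. Consequently

$$\sum_sm_sR'_s\le\frac6h\sqrt{\frac2N}\sum_sm_sR_s+\frac{7\kappa}h\le\frac12\sum_sm_sR_s+\frac{7\kappa}h.$$

This preserves the invariants. After $M$ phases, $\sum_sm_sR_s\le\omega^2+14\kappa/h\lesssim\omega^2$. The lemma follows because $m_s\ge\rho$. ∎

From now on, $z$ and $\hat\theta$ are the outputs of Lemma 2.

**Lemma 3 (Probing).** With probability at least $1-\delta/n$, two further experiments determine every $f'_{si}(z_{si})$ up to $O_*(\omega)$.

*Proof.* Draw the vectors $\xi_s$ independently and uniformly from the unit disc of $\Delta_0$. Run the experiment $(z,v)$ with $v=\hat\theta+\omega\xi$. Optimality of $x$, together with (A.2) and $f'_{si}\ge\alpha\rho$, gives

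$$\alpha\rho^2\|x-z\|^2\le\sum_sm_s\big(v_s-f_s(z_s)+\hat q_s(z)-q_s(z)\big)^\top(x_s-z_s)\lesssim\omega\|x-z\|.$$

Hence $\|x-z\|\lesssim\omega$. All open actions are therefore used, and (A.4) gives $\Pi\lambda=\Pi f(x)$.

Let $\Xi$ be the Jacobian of $\Pi(f+q)$ at $z$, acting on the product of the planes $\Delta_0$. It is the Hessian of $F(y[x])$ in the inner product with weights $m_s$. So it is self-adjoint and positive definite in that inner product, with $\|\Xi\|,\|\Xi^{-1}\|\lesssim1$. Taylor expansion of $\Pi\lambda=\Pi f(x)$ gives

$$\hat x-z=\omega\,\Xi^{-1}\xi+O_*(\omega^2), \tag{A.8}$$

$$\Pi\hat\lambda_s-\hat\theta_s=\Pi D_s(\hat x_s-z_s)+O_*(\omega^2),\qquad D_s=\operatorname{diag}\big(f'_{si}(z_{si})\big). \tag{A.9}$$

Every diagonal block of $\Xi^{-1}$ is at least $I/\|\Xi\|$, with the operator norm taken in the weighted inner product. Conditioning on the other states' draws shows that $\zeta_s=(\Xi^{-1}\xi)_s$ has density $\lesssim1$ on $\Delta_0$. Also $\|\zeta_s\|\lesssim1$.

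Repeat the experiment independently, obtaining $\zeta'_s$. Let $\eta\in(0,1)$. If $|\det(\zeta_s,\zeta'_s)|\le\eta^2$, then either $\|\zeta_s\|\le\eta$, or $\zeta'_s$ is within $\eta$ of the line spanned by $\zeta_s$. This has probability $\lesssim\eta$. We can therefore choose $\eta$ with $1/\eta\lesssim1$ so that the probability is at most $\delta/n^2$.

Outside the union of these events over $s$, (A.8) shows that the two observed displacements at each state form a $2\times2$ matrix whose inverse has norm $\lesssim1/\omega$. Equation (A.9) then determines $\Pi D_s$ on $\Delta_0$ up to $O_*(\omega)$. Finally, for distinct $i,i',i''$,

$$f'_{si}(z_{si})=(\mathbf 1_i-\mathbf 1_{i'})^\top\Pi D_s(\mathbf 1_i-\mathbf 1_{i''}).\qquad∎$$

The next lemma removes the errors inherited from later times, so they do not compound over the horizon. It compares the tested action with a second action whose load and continuation costs stay fixed. The third action absorbs the change of load.

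**Lemma 4 (Measurement).** If the probing succeeds, then $O(L^3)$ further rounds determine

$$g_{si}\big(m_s(z_{si}+j\omega)\big)-g_{si}(m_sz_{si})$$

up to $O_*(\nu)$, for all $s$, all $i$ and all $j=0,\dots,r$.

*Proof.* For splits $x$ with $\|x-z\|_\infty\le r\omega$, define the target

$$\bar y=y^-+\sum_{s,i}m_s\Big[\tfrac1{12}\phi^0_{si}+\big(x_{si}-\tfrac1{12}\big)\phi^1_{si}\Big]\in\mathcal Y.$$

Both coefficients in the bracket are at least $1/24$. For each fixed $i$ and $a\in\{0,1\}$, the vector $y^-+\sum_sm_s\phi^a_{si}$ comes from a deterministic policy. Hence the support $U$ of $\bar y$ does not depend on $x$, and $\bar y_e\ge\rho/24$ on $U$.

Let $\mathcal V$ be the linear space parallel to $\mathcal Y_U$, and let $\Pi_{\mathcal V}$ be the orthogonal projection onto it. This space consists of the vectors supported in $U$ that satisfy the homogeneous flow equations. They vanish before time $t$, and they sum to zero over the actions of each state at time $t$.

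*Steering to the target.* Start with the toll $u$ that equals $0$ before time $t$, equals $-\hat\theta$ on the open actions, and equals $-\hat\ell_e(\bar y_e)$ afterward. By Lemma 2 and (A.1), the residual

$$\varrho=\|\Pi_{\mathcal V}(\ell(\bar y)+u)\|$$

satisfies $\varrho\lesssim\omega$. Lemma 3 and (A.1) supply a diagonal matrix $\hat D$ with $\hat D_{ee}=\ell'_e(\bar y_e)+O_*(\omega)$ for $e\in U$ at times $t$ and later. Set its other entries to zero.

Apply Lemma 1 on $\mathcal Y_U$. Let $y$ be the exact minimizer and $\hat y$ the observation. Strong convexity gives $\|y-\bar y\|\le\varrho/\alpha\lesssim\omega$. Thus $y$ is positive on $U$, and $\Pi_{\mathcal V}(\ell(y)+u)=0$.

Replace $u$ by $u+\hat D(\hat y-\bar y)$. The new residual is

$$\big\|\Pi_{\mathcal V}\big(\ell(\bar y)-\ell(y)+\hat D(y-\bar y)+\hat D(\hat y-y)\big)\big\|\lesssim\omega\varrho+\nu.$$

It is therefore at most $\varrho/2+O_*(\nu)$. After $\lceil\log_2(1/\nu)\rceil=O(L^2)$ repetitions,

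$$\|\Pi_{\mathcal V}(\ell(\bar y)+u)\|\lesssim\nu. \tag{A.10}$$

*Reading the costs.* For each cyclic ordering $(i,i',i'')$ of $(1,2,3)$ and each $j=0,\dots,r$, steer to the target with

$$x_s=z_s+j\omega(\mathbf 1_i-\mathbf 1_{i''})\quad\text{for all }s.$$

There are $3(r+1)=O(L)$ targets, so this takes $O(L^3)$ rounds.

The vector $\chi_s=\phi^0_{si}-\phi^0_{si'}$ lies in $\mathcal V$ and has norm $\lesssim1$. Apart from $(s,i)$, it involves only $(s,i')$ and later triples with action $0$. The target loads of those triples do not depend on $j$. Hence

$$\ell(\bar y)^\top\chi_s=g_{si}\big(m_s(z_{si}+j\omega)\big)+\text{a term independent of }j.$$

By (A.10), the left side equals the known number $-u^\top\chi_s$ up to $O_*(\nu)$. Subtracting the reading for $j=0$ proves the lemma. ∎

The last lemma is a standard quantitative form of analytic continuation.

**Lemma 5 (Continuation).** For a suitable $C=C(\sigma)$ in the definition of $r$, the following holds. Let $g,\hat g\in\mathcal G$. Let $x_j=x_0+j\eta\in[0,1]$ for $j=0,\dots,r$, where $\rho\omega\le\eta\le\omega$. Put

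$$\varphi=\hat g-g-\big(\hat g(x_0)-g(x_0)\big).$$

If $|\varphi(x_j)|\le\omega^{2r+2}$ for all $j$, then $|\hat g'-g'|\le\omega^2$ on $[0,1]$.

*Proof.* On $[0,1]$, each Lagrange basis polynomial for these nodes is bounded by $(\rho\omega)^{-r}$, and its derivative is bounded by $r(\rho\omega)^{-r}$. In the polynomial case $\varphi$ equals its interpolant, so

$$|\varphi'|\le r(r+1)(\omega/\rho)^r\omega^2\le\omega^2.$$

In the general case, let $x\in[0,1]$ satisfy $|x-x_0|\le\sigma/4$. Since $r\omega\le\sigma/4$, all nodes are within $\sigma/2$ of $x$. The interpolation remainder formula gives

$$|\varphi(x)|\le(r+1)(\omega/\rho)^r\omega^2+2\sigma^{-r-1}(\sigma/2)^{r+1}\le2^{1-r}.$$

Divide $[0,1]$ into $\lceil8/\sigma\rceil$ equal intervals. The last bound holds on the whole of one of them, say $I$.

Taylor series extend $\varphi$ holomorphically to the complex $\sigma/2$-neighborhood $\Omega$ of $[0,1]$, where $|\varphi|\le4/\sigma$. The two-constants theorem [13] states that a holomorphic function bounded by $M_1$ on $\Omega$, and by $M_0\le M_1$ on $I$, is bounded by $M_0^{\varpi}M_1^{1-\varpi}$. Here $\varpi$ is the harmonic measure of $I$ in $\Omega\setminus I$, extended by $1$ on $I$.

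The function $\varpi$ is continuous and positive, and there are finitely many choices of $I$. Hence $\varpi\ge\varpi_0(\sigma)>0$ on the closed $\sigma/4$-neighborhood of $[0,1]$. Cauchy's estimate gives

$$|\varphi'|\le16\sigma^{-2}\,2^{(1-r)\varpi_0}\quad\text{on }[0,1].$$

This is at most $\omega^2$ when $C$ is large enough. ∎

### A.3 Proof of Theorem 1

Consider a stage in which the probing succeeds. The errors in Lemma 4 are $\lesssim\omega^{2r+3}$, so they are at most $\omega^{2r+2}/2$. Choose any $\hat g_{si}\in\mathcal G$ that matches the measured increments within this tolerance. The true $g_{si}$ is one such function. Lemma 5, with $\eta=m_s\omega$, gives $|\hat g'_{si}-g'_{si}|\le\omega^2$ on $[0,1]$.

Set

$$\hat c_{si}=\hat\theta_{si}-\hat\theta_{s1}-\hat g_{si}(m_sz_{si})+\hat g_{s1}(m_sz_{s1}).$$

Then $\hat c_{s1}=0=c_{s1}$. By Lemma 2, $|\hat c_{si}-c_{si}|\lesssim\omega^2$, so this error is at most $\omega$. All open actions now satisfy (A.1), including those used by $\pi$.

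The $J_t$ stages at time $t$ thus learn every triple at that time. Backward induction learns all of $E$. There are $\sum_tJ_t\le n$ stages, each using $O(L^3)$ rounds. Conditional on the success of the earlier stages, each fails with probability at most $\delta/n$. So all succeed with probability at least $1-\delta$.

In that event, $|\hat\ell_e-\ell_e|\le2\omega$ for every $e$. Hence $|\hat F-F|\le2(T+1)\omega$ on $\mathcal Y$. For every $(H,b)$, the two dual functions differ by at most the same amount. If the constraints are feasible, the dual function of the convex potential $\hat F$ has a maximizer $\hat\tau$, and

$$d(\tau^\star)-d(\hat\tau)\le4(T+1)\omega\le\delta.\qquad∎$$

### A.4 Proof of Theorem 2

*The constraints.* Every entry of every $y^\pi$ is a multiple of $1/G$. Let $z$ be the average distribution of a smallest policy cover, so that $z_e\ge1/(nG)$. Set $b_e=z_e+1/(2n^2G)$.

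The loads at each time sum to one. Hence any $y\in\mathcal Y$ with $y\le b$ has $y_e\ge1/(2nG)$ for all $e$. This applies to $y^\star$. By (1), the equilibrium of a $\delta$-accurate toll puts positive load on every triple.

*The costs.* Draw the constants $c_e$ independently and uniformly from $[0,\frac12]$. By averaging, it suffices to bound the success probability of a deterministic algorithm. Regard its output as the toll of one more round, so there are at most $J-1$ rounds. Call $e$ *fresh* in a round if it had zero load in all earlier rounds.

*Isolation.* We adapt the argument of [8]. Fix a toll $u$ and all constants except $c_e$. The function

$$c_e\mapsto\min_\pi\,(c+u)^\top y^\pi$$

is concave and piecewise affine, with slopes in $\{0,1/G,\dots,1\}$. It has at most $G$ breakpoints. Call $e$ *tied* for $u$ if $c_e$ is within $\eta=\alpha(T+1)G$ of a breakpoint.

Let $y^\circ$ be a deterministic policy distribution that minimizes $(c+u)^\top y$. We claim that

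$$y_e(u)=y^\circ_e\quad\text{for every }e\text{ that is not tied}. \tag{A.11}$$

If $e$ is not tied, then $y^\circ$ remains optimal when $c_e$ changes by $\pm\eta'$, for some $\eta'>\eta$. Any policy with $y^\pi_e\ne y^\circ_e$ therefore satisfies

$$(c+u)^\top(y^\pi-y^\circ)\ge\eta'|y^\pi_e-y^\circ_e|>\alpha(T+1).$$

On the other hand, $y(u)$ is a convex combination of distributions $y^\pi$ that minimize $(c+u+\alpha y(u))^\top y$. Each of these satisfies

$$(c+u)^\top(y^\pi-y^\circ)\le\alpha\,y(u)^\top(y^\circ-y^\pi)\le\alpha(T+1).$$

They all agree with $y^\circ$ at $e$, which proves (A.11).

*Adaptivity.* Fix $e$ and all the other constants. Consider the reference run in which $c_e=\frac12$. Raising the cost of an unused triple does not change an equilibrium. So whenever $e$ is fresh in round $k$ of the actual run, the $k$th toll equals the $k$th toll of the reference run. That toll does not depend on $c_e$. Consequently

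$$\Pr[e\text{ is fresh and tied in round }k]\le4G\eta=4\alpha(T+1)G^2.$$

There are at most $n^2$ pairs $(e,k)$, and $T+1\le n/3$. With probability at least $2/3$, no fresh triple is ever tied.

In that event, (A.11) shows that the triples first loaded in any one round are all used by a single deterministic policy. The at most $J-1$ policies obtained in this way cannot cover $E$. Some triple therefore has zero load under the output toll, which is then not $\delta$-accurate. ∎

### A.5 Proof of Proposition 1

The uniform policy puts load $1/(3S)$ on every terminal triple, so the caps are strictly feasible. Give each nonterminal triple the cost $\alpha x$. Give each terminal triple the cost

$$\ell_e(x)=\min\{x,c_e\}+\alpha x,$$

where the $c_e$ are independent and uniform on $[\frac1{12S},\frac1{6S}]$. Call a terminal triple *exposed* in a round if $y_e>c_e$.

As before, consider a deterministic algorithm and count its output as one more round. Suppose there are fewer than $S/2$ rounds in total.

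*Success requires many exposed triples.* By (1), a $\delta$-accurate toll leaves every terminal load at most $1/S$. The unexposed terminal triples carry total mass at most $3S/(6S)=1/2$. So at least $S/2$ triples are exposed under such a toll.

*Each round exposes at most one new triple.* The players who are ever relocated have mass at most $(T+1)\gamma=1/(12S)$. An exposed triple $e$ therefore carries players who were never relocated. Every action on the unique intended path $e_0,\dots,e_T=e$ from state $0$ then has positive load, and so is optimal.

Unrolling the Bellman equation along this path expresses the value of the initial state $0$ as

$$\sum_{t=0}^T(1-\gamma)^t\big(\ell_{e_t}(y_{e_t})+u_{e_t}\big)+\text{a term independent of the path}.$$

Suppose that distinct triples $e$ and $e'$ are both exposed, and equate their two expressions. Since $(1-\gamma)^T\ge\frac12$, this confines $c_e$ to an interval of length at most $4\alpha(T+1)$ that is determined by $u$ and $c_{e'}$.

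Raising $c_e$ changes no equilibrium in which $e$ is unexposed. The tolls up to and including the first round that exposes $e$ are thus those of the reference run with $c_e=1/(6S)$. For fixed $e$, $e'$ and $k$, the probability that round $k$ exposes $e$ for the first time and also exposes $e'$ is therefore at most $48\alpha(T+1)S$.

A union bound over at most $9S^2$ ordered pairs and $S/2$ rounds gives total probability at most $216\alpha(T+1)S^4=1/3$. Outside this event, each round exposes at most one new triple. Fewer than $S/2$ triples are then exposed under the output toll, so it is not $\delta$-accurate. ∎
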